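\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title[A Sharp Entropy Inequality under One-Sided Noise]{A Sharp Binary Entropy Inequality for Boolean Functions under One-Sided Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $0<b<1$, and let $X$ be the coordinatewise AND of independent vectors $Y,Z$ of independent bits with biases $p_i^{1-b}$ and $p_i^b$. We prove that a Boolean function $f(X)$ of mean $\mu$ has conditional entropy at least $\mu^{1-b}H(\mu^b)$ given $Y$, where $H$ is the binary entropy, provided that $f$ is increasing or that every $p_i\leq 1/2$. Conjunctions attain equality, so the bound is sharp for every $\mu$ and $b$. This identifies the function $x^{k-r}H(x^r)$, studied by Wakhare in connection with the union-closed sets conjecture, as the exact solution of an extremal problem. In particular, when uniform bits are sent through a Z-channel, the AND of $k$ bits is a most informative function of mean $2^{-k}$ at every noise level. The corresponding prediction of Courtade and Kumar for symmetric noise is known to fail. We also obtain a sharp thinning inequality for decreasing events of a Poisson process. The proof is an induction on the dimension. It uses Ho's proof of Wakhare's conjectured inequality, and no computer calculations.
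\end{abstract}
\maketitle

\section{Introduction}

Gilmer \cite{Gil22} showed that a union-closed family with a nonempty member has an element lying in a constant fraction of its sets. His argument rests on a lower bound for the entropy of the AND of two independent bits. The sharp form of this bound \cite{AHS22,CL22,Saw22} comes from the case $k=2$, due to Boppana \cite{Bop23}, of the inequality
\begin{equation}\label{eq:ho}
\alpha_kH(x^k)\geq x^{k-1}H(x),\qquad 0\leq x\leq 1.
\end{equation}
Here $H(x):=-x\log x-(1-x)\log(1-x)$, logarithms are natural, and $\alpha_k$ is the positive root of $\alpha(1+\alpha)^{k-1}=1$. Yuster \cite{Yus23} conjectured \eqref{eq:ho} for integers $k\geq2$. Wakhare \cite{Wak25} extended the conjecture to real $k>1$ and attacked it through the derivatives of $x^{k-r}H(x^r)$. Ho \cite{Ho26} then proved it for all real $k>1$, with equality only at $x=0,\frac{1}{1+\alpha_k},1$.

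Wakhare also observed that \eqref{eq:ho} is a data processing inequality for the AND function. We ask what happens when AND is replaced by a general Boolean function. The answer is given by the same auxiliary function $x^{k-r}H(x^r)$. For $0<b<1$ define the \textbf{entropy profile}
\begin{equation}\label{eq:profile}
B_b(x):=x^{1-b}H(x^b),\qquad 0\leq x\leq1,
\end{equation}
so that $B_{r/k}(x^k)=x^{k-r}H(x^r)$. Given $p_1,\ldots,p_n\in(0,1)$, take independent bits
\begin{equation}\label{eq:model}
Y_i\sim\Ber(p_i^{1-b}),\qquad Z_i\sim\Ber(p_i^{b}),\qquad\text{and set}\qquad X_i:=Y_i\wedge Z_i\sim\Ber(p_i).
\end{equation}
Thus $Y$ is an observation of $X$ with one-sided noise: a $1$ is always reported correctly, while a $0$ is sometimes reported as a $1$. We write $\Ent(\cdot\mid\cdot)$ for conditional Shannon entropy and $\MI(\cdot\,;\cdot)$ for mutual information. A \textbf{conjunction} is a function of the form $\bigwedge_{i\in S}x_i$.

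\begin{thm}\label{thm:main}
Let $X,Y$ be as in \eqref{eq:model}, let $f:\{0,1\}^n\to\{0,1\}$, and let $\mu:=\Pr[f(X)=1]$. Then
\begin{equation}\label{eq:main}
\Ent(f(X)\mid Y)\geq\mu^{1-b}H(\mu^b)
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The function $f$ is increasing. Here equality holds if and only if $f$ is constant or a conjunction.
\item[(ii)] Every $p_i\leq1/2$, and $f$ is arbitrary.
\end{enumerate}
\end{thm}

A conjunction of mean $\mu$ is known to vanish unless all of its $Y_i$ equal $1$. That event has probability $\mu^{1-b}$, and on it the conjunction equals $1$ with probability $\mu^b$. Hence \eqref{eq:main} is attained for every $\mu$ and $b$. Some hypothesis is needed, since $f(x)=1-x_1$ violates \eqref{eq:main} whenever $p_1>1/2$, by Lemma \ref{lem:reflect}. For comparison, the contraction of relative entropy under thinning \cite{Wu00} gives the lower bound $bH(\mu)$, which is smaller by a factor of order $\log(1/b)$ as $b\to0$.

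Theorem \ref{thm:main} belongs to a line of work begun by Courtade and Kumar \cite{CK14}. They conjectured that when uniform bits are sent through a binary \emph{symmetric} channel, no Boolean function of the input is more informative about the output than a single coordinate. This was proved in 2026 \cite{CGJ26,KT26,MB26,Ope26}. They also proposed a refinement at fixed mean, the lex conjecture, which predicts that a conjunction is optimal among functions of mean $2^{-k}$. The refinement is false \cite{CT14,KOW15}, because Hamming balls do better when $k$ is large. Kindler, O'Donnell and Witmer \cite{KOW15} pointed out the difficulty of the fixed mean problem on the cube, and solved it in Gaussian space and on the sphere. For one-sided noise, the prediction about conjunctions turns out to be correct.

\begin{cor}\label{cor:z}
Let $X$ be uniform on $\{0,1\}^n$, and obtain $Y$ by changing each $0$ to a $1$ independently with probability $\eps\in(0,1)$. If a Boolean function $f$ has mean $2^{-k}$ for a real $k\geq1$, then
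$$\Ent(f(X)\mid Y)\geq\Big(\frac{1+\eps}{2}\Big)^{k}H\big((1+\eps)^{-k}\big).$$
For integer $k\leq n$, the conjunction of $k$ bits therefore maximizes $\MI(f(X);Y)$ among functions of mean $2^{-k}$. Moreover, $\MI(f(X);Y)\leq\MI(X_1;Y_1)$ for every Boolean $f$.
\end{cor}

The next corollary extends the data processing statement behind \eqref{eq:ho} from AND to increasing functions.

\begin{cor}\label{cor:gate}
In \eqref{eq:model}, let every $p_i=p\geq1/2$. If $f$ is increasing and $1-p\leq\Pr[f(X)=1]\leq p$, then $\Ent(f(X)\mid Y)\geq\Ent(X_1\mid Y_1)$.
\end{cor}

When $f$ is the AND of $k$ bits and $p=\frac1{1+\alpha_k}$, this is exactly \eqref{eq:ho} at $x=p^b$. We do not obtain a new proof of \eqref{eq:ho}, since we use it, for real $k$, in proving Theorem \ref{thm:main}.

Complementing all bits turns AND into union. For example, suppose a random graph is exposed in two rounds as $G(n,q_1)\cup G(n,q_2)$. For every property preserved by deleting edges, Theorem \ref{thm:main}(i) bounds from below the uncertainty which remains after the first round. The same holds in the continuum.

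\begin{cor}\label{cor:poisson}
Let $\omega$ be a Poisson process on $\mathbb R^d$ with locally finite, nonatomic intensity. Obtain $\omega'$ by deleting each point independently with probability $b\in(0,1)$. If an event $A$ has probability $\mu$ and is preserved by deleting points, then $\Ent(\mathbf 1_A(\omega)\mid\omega')\geq\mu^{1-b}H(\mu^b)$. Equality holds when $A$ is the event that a given set contains no point.
\end{cor}

Let $D(y\|x)$ be the relative entropy of $\Ber(y)$ with respect to $\Ber(x)$, and let $\mathrm{Inf}_i(f)$ be the probability that flipping $X_i$ changes $f(X)$. The limits $b\to1$ and $b\to0$ give the following.

\begin{cor}\label{cor:limits}
Under either hypothesis of Theorem \ref{thm:main}, with $0<\mu<1$ and $\mu_i:=\Pr[f(X)=1\mid X_i=0]$,
\begin{align}
\sum_{i=1}^n\log\frac1{p_i}\cdot D(\mu_i\|\mu)&\leq\log\mu\cdot\log(1-\mu),\label{eq:level1}\\
\sum_{i=1}^np_i\log\frac1{p_i}\cdot\mathrm{Inf}_i(f)&\geq\mu\log\frac1\mu.\label{eq:iso}
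\end{align}
Conjunctions attain equality in both.
\end{cor}

Inequality \eqref{eq:level1} is a sharp constraint on the first level Fourier coefficients of $f$. Inequality \eqref{eq:iso} is the known edge isoperimetric inequality \cite{Har64,KK07,EKL19}, with its usual two hypotheses. Theorem \ref{thm:main} extends it to every noise level.

We leave two questions open. The first is whether $B_b(\max\{\mu,1-\mu\})$ is a lower bound when both $f$ and the $p_i$ are arbitrary. The second is whether Corollary \ref{cor:gate} holds for every channel with binary input, which would carry the theorems of \cite{CL22,Yus23} over to other increasing set operations. We prove nothing new about the union-closed sets conjecture itself.

Section \ref{sec:def} fixes notation. Section \ref{sec:three} reduces an optimization over pairs of random variables to laws with three atoms. Section \ref{sec:tangent} proves an infinitesimal form of the inductive step. Section \ref{sec:induction} integrates it and proves Theorem \ref{thm:main}, and Section \ref{sec:special} deduces the corollaries. Section \ref{sec:profile} contains the scalar estimates on $B_b$, and depends only on Section \ref{sec:def} and \eqref{eq:ho}.

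The proof splits $f$ along one coordinate, and remembers only the means and average entropies of the two resulting posterior probabilities. This four moment formulation is due to Chen, Gohari and Nair \cite{CGN25}. Laws supported on two corners and one further point also appear in \cite{CGJ26,Ope26}, in the study of entropy production under symmetric noise. We need such a reduction at a fixed positive noise level, and prove it by counting roots with Rolle's theorem. What keeps the remaining inequalities tractable is the form of the profile. Rescaling the probability space while changing $b$ preserves the problem, and this removes one of the two corners. Inequality \eqref{eq:ho}, read as a comparison of $B_b(x)$ with $B_b(1-x)$, then controls the other.

\section{Definitions}\label{sec:def}

We fix $0<b<1$ and write $B:=B_b$. Formulas \eqref{eq:profile} and \eqref{eq:BG}--\eqref{eq:K} also make sense at $b=1$, where $B_1=H$. The series expansion of the binary entropy used in \cite{Wak25} gives
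\begin{equation}\label{eq:G}
G(t):=e^tH(e^{-t})=t+1-\sum_{\ell=1}^\infty\frac{e^{-\ell t}}{\ell(\ell+1)},\qquad
G'(t)=\sum_{\ell=0}^\infty\frac{e^{-\ell t}}{\ell+1}=-e^t\log(1-e^{-t}).
\end{equation}
Thus $G$ is strictly increasing and strictly concave, and $G(0)=0$. With $t=b\log(1/x)$ we have
\begin{equation}\label{eq:BG}
B_b(x)=xG(t),\qquad B_b'(x)=G(t)-bG'(t),
\end{equation}
\begin{equation}\label{eq:K}
K_b(x):=-\frac{B_b''(x)}{b}=\sum_{\ell=0}^\infty\frac{1+b\ell}{1+\ell}\,x^{b\ell-1}
=\frac1x\left(\frac{b}{1-x^b}-(1-b)\frac{\log(1-x^b)}{x^b}\right).
\end{equation}
In particular $B$ is strictly concave and $bH\leq B\leq H$. By Lemma \ref{lem:reflect}, the \textbf{symmetrized profile} satisfies
$$\Psi(x):=B(\min\{x,1-x\})=\max\{B(x),B(1-x)\}.$$

For a function $F$ on $[0,1]$ and $0\leq s\leq1$, define the \textbf{Jensen gap}
$$J^F_s(x,y):=F(sx+(1-s)y)-sF(x)-(1-s)F(y),\qquad J_s:=J_s^H.$$
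Note that $J_s(x,y)=J_{1-s}(y,x)=J_s(1-x,1-y)$. For $0<x<1$ we have $D(y\|x)=H(x)+(y-x)H'(x)-H(y)$. For all $x,y\in[0,1]$, the quotient $J_s(x,y)/(1-s)$ increases to $D(y\|x)\in[0,\infty]$ as $s\to1$.

We also use the homogeneous entropy $\cH(y,z):=(y+z)H\big(\frac{y}{y+z}\big)$. It is symmetric, strictly increasing in each variable when the other is positive, and satisfies
\begin{equation}\label{eq:HB}
\cH(x,\,x^{1-b}-x)=B_b(x).
\end{equation}

\begin{defn}
A \textbf{pair} is a random point $(u,v)$ of $[0,1]^2$ taking finitely many values. Its means are $\mu_u:=\E u$ and $\mu_v:=\E v$. It is a \textbf{three point pair} if it takes values in $\{(0,0),(1,1),(c,c')\}$ for some $(c,c')$, and we then write $\pi$ for the mass of $(c,c')$. For $0<p\leq1$ we put
$$T_p(u,v):=p^{1-b}\,\E J_{p^b}(u,v).$$
\end{defn}

\section{Three point reduction}\label{sec:three}

\begin{lem}\label{lem:three}
Let $0<s<1$. For every pair $(u,v)$ there is a three point pair $(u',v')$ with the same means such that
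$$\E H(u')\leq\E H(u),\qquad\E H(v')\leq\E H(v),\qquad\E J_s(u',v')\leq\E J_s(u,v).$$
\end{lem}

\begin{proof}
The laws of three point pairs form a compact set, on which all of these expectations are continuous. We may therefore assume that $u$ and $v$ take values in $(0,1)$. For the same reason, it is enough to prove the lemma with $J_s(x,y)+\eps H(x)+\eps H(y)$ in place of $J_s(x,y)$, for all small $\eps>0$.

Minimize the expectation of this function over all laws on $[0,1]^2$ with means $\mu_u,\mu_v$ and with average entropies at most $\E H(u),\E H(v)$. The minimum is attained. It is a convex function of these four parameters, and it is finite in a neighborhood of them because laws on $\{0,1\}^2$ are feasible. Hence there are Lagrange multipliers $\gamma_u,\gamma_v\geq0$ and $\ell_u,\ell_v\in\mathbb R$. A minimizing law is supported on the global minimizers of
$$L(x,y):=H(sx+(1-s)y)-\alpha H(x)-\beta H(y)-\ell_ux-\ell_vy,$$
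where $\alpha:=s-\eps-\gamma_u$ and $\beta:=1-s-\eps-\gamma_v$, and an entropy constraint is tight whenever its multiplier is positive.

If $\alpha\leq0$, then $\gamma_u>0$ and $L$ is strictly concave in $x$. The first coordinate of the minimizing law then lies in $\{0,1\}$, so its entropy constraint is not tight, a contradiction. Hence $0<\alpha<s$, and likewise $0<\beta<1-s$. At a boundary point of the square other than $(0,0)$ and $(1,1)$, moving inward decreases $L$ at an infinite rate. It remains to show that $L$ has at most one global minimizer in the interior.

Let $\sigma(\tau):=1/(1+e^{-\tau})$. We have $H(w)=\min_\tau\big(\log(1+e^\tau)-\tau w\big)$ for $0<w<1$. Substitute this for the first term of $L$, and minimize over $x,y$ with $\tau$ fixed. The unique minimizer is
$$x(\tau)=\sigma\Big(\frac{s\tau+\ell_u}{\alpha}\Big),\qquad y(\tau)=\sigma\Big(\frac{(1-s)\tau+\ell_v}{\beta}\Big).$$
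Call the minimum value $F(\tau)$. Then $F\geq\min L$, and distinct interior global minimizers of $L$ give distinct global minimizers of $F$. Also
$$F'=s(\sigma-x)+(1-s)(\sigma-y).$$
Write $x=\sigma(\tau-A)$ and $y=\sigma(\tau-C)$. Since $\alpha<s$ and $\beta<1-s$, both $A$ and $C$ are strictly decreasing affine functions of $\tau$. The differences $\sigma-x$ and $\sigma-y$ have the signs of $A$ and $C$. Thus $F'>0$ to the left of the roots of $A$ and $C$, and $F'<0$ to their right. Two global minimizers of $F$ would therefore force at least five roots of $F'$: the minimizers, one root between them, and one on each side.

We show that there are at most three. If $A$ and $C$ have the same root, it is the only root of $F'$. Otherwise every root of $F'$ lies in the open interval between the roots of $A$ and $C$. On this interval, with $\phi(A):=1/(1-e^{-A})$,
$$\sigma-x=\frac{\sigma(1-\sigma)}{\phi(A)-\sigma},\qquad\sigma-y=\frac{\sigma(1-\sigma)}{\phi(C)-\sigma}.$$
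So $F'=0$ is equivalent to
\begin{equation}\label{eq:roots}
\sigma=s\,\phi(C)+(1-s)\,\phi(A).
\end{equation}
The derivative of the left side is $\frac14\cosh^{-2}(\tau/2)$, which is strictly log-concave. The derivative of the right side is a positive combination of $\sinh^{-2}(A/2)$ and $\sinh^{-2}(C/2)$, so it is log-convex. The two derivatives agree at most twice, and by Rolle's theorem \eqref{eq:roots} has at most three solutions.
\end{proof}

\section{Tangent inequality}\label{sec:tangent}

Convexity gives $\E D(v\|u)\geq D(\mu_v\|\mu_u)$. The next lemma provides a bound adapted to the profile when $u$ has small average entropy.

\begin{lem}\label{lem:tangent}
Let $(u,v)$ be a pair with means $\mu:=\mu_u$ and $\nu:=\mu_v$, where $0\leq\nu<\mu<1$. If $\E H(u)\leq B(\mu)$, then
\begin{equation}\label{eq:tangent}
b\,\E D(v\|u)\geq B(\mu)-B(\nu)-(\mu-\nu)B'(\mu).
\end{equation}
The inequality is strict if $\nu>0$.
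\end{lem}

\begin{proof}
Apply Lemma \ref{lem:three} along a sequence $s_j\to1$, and pass to a convergent subsequence of the resulting three point pairs. Since $J_s/(1-s)$ increases to $D$, the limit $(u',v')$ satisfies $\E J_s(u',v')/(1-s)\leq\E D(v\|u)$ for every $s$. Hence $\E D(v'\|u')\leq\E D(v\|u)$, and we may assume that $(u,v)$ is a three point pair.

Put $\Delta:=\mu-\nu=\pi(c-c')$, $y:=\pi c$ and $z:=\pi(1-c)$. Then
$$\Delta\leq y\leq\mu,\qquad z\leq1-\mu,\qquad\cH(y,z)\leq B(\mu),$$
and Taylor's formula gives
$$\E D(v\|u)=\cD(y,z):=\int_0^\Delta(\Delta-s)\left(\frac1{y-s}+\frac1{z+s}\right)ds.$$
We may assume $z>0$, since otherwise this is infinite. The function $\cD$ decreases in both variables, and $\cH(\mu,1-\mu)\geq B(\mu)$. By increasing $y$ and $z$ we may assume that $\cH(y,z)=B(\mu)$.

\emph{We first arrange that $y=\mu$ or $y\geq z$.} Suppose that $y<\mu$ and $y<z$. Increase $y$ and decrease $z$ along the level curve of $\cH$. With $c=y/(y+z)<1/2$, this curve has slope $dz/dy=-\log c/\log(1-c)$. Also $-\partial_y\cD\geq\Delta^2/(2y^2)$ and $-\partial_z\cD\leq\Delta^2/(2z^2)$. So $\cD$ does not increase along the curve, provided that
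$$c^2\log\frac1c\leq(1-c)^2\log\frac1{1-c}.$$
This holds for $c\leq1/2$, because $\frac{c}{1-c}\log\frac1c$ is increasing on $(0,1)$. We stop when $y=\mu$ or $y=z$.

\emph{We next rescale so that $z=1-\mu$.} Put $t:=b\log(1/\mu)$ and $r:=\nu/\mu$. By \eqref{eq:BG}, the right side of \eqref{eq:tangent} equals $b\mu R(b)$, where
$$R(\beta):=(1-r)G'(t)-r\int_0^{\log(1/r)}G'(t+\beta s)\,ds,$$
and the last term is $0$ when $r=0$. Since $G'$ is strictly decreasing, $R$ is nondecreasing in $\beta$, and strictly increasing if $\nu>0$. Let $\mu_*,\nu_*,y_*,z_*,\Delta_*$ be the quantities $\mu,\nu,y,z,\Delta$ divided by $\mu+z\leq1$, and put $\beta:=t/\log(1/\mu_*)\geq b$. Then
$$z_*=1-\mu_*,\qquad\cH(y_*,z_*)=\mu_*G(t)=B_\beta(\mu_*).$$
As $\cH(y_*,z_*)\leq\cH(\mu_*,z_*)=B_1(\mu_*)$, we have $\beta\leq1$, with equality exactly when $y=\mu$. By homogeneity, it is enough to prove
\begin{equation}\label{eq:rescaled}
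\int_0^{\Delta_*}(\Delta_*-s)\left(\frac1{y_*-s}+\frac1{z_*+s}\right)ds\;\geq\;\mu_*R(\beta)=\int_0^{\Delta_*}(\Delta_*-s)K_\beta(\mu_*-s)\,ds,
\end{equation}
with strict inequality when $\beta<1$. The identity on the right is Taylor's formula for $B_\beta$.

If $y=\mu$, then $\beta=1$ and the two integrands coincide. Otherwise $\beta<1$ and $z\leq y<\mu$, so $\mu_*>1/2$. Lemma \ref{lem:reflect} and \eqref{eq:HB} give
$$\cH(y_*,z_*)=B_\beta(\mu_*)\leq B_\beta(z_*)=\cH(z_*^{1-\beta}-z_*,\,z_*),$$
and hence $y_*+z_*\leq z_*^{1-\beta}$. For $0<s<\Delta_*$ put $\zeta:=z_*+s$. Then $y_*-s\leq\zeta^{1-\beta}-\zeta$, and by Lemma \ref{lem:curv},
$$\frac1{y_*-s}+\frac1{z_*+s}\geq\frac1{\zeta(1-\zeta^\beta)}>K_\beta(1-\zeta)=K_\beta(\mu_*-s).$$
This proves \eqref{eq:rescaled}.
\end{proof}

\section{Induction on coordinates}\label{sec:induction}

There are two inductive steps, according to whether the last coordinate is positively or negatively correlated with $f$. We obtain the first by integrating Lemma \ref{lem:tangent} over the bias of that coordinate.

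\begin{lem}\label{lem:step}
Let $0<p<1$, and let $(u,v)$ be a pair with $\mu_v\leq\mu_u$. For every $e\geq\max\{\E H(u),B(\mu_u)\}$,
\begin{equation}\label{eq:step}
T_p(u,v)+pe+(1-p)B(\mu_v)\geq B\big(p\mu_u+(1-p)\mu_v\big).
\end{equation}
The inequality is strict if $0<\mu_v<\mu_u$.
\end{lem}

\begin{proof}
The case $\mu_u=\mu_v$ follows from $T_p\geq0$, so assume $\mu_v<\mu_u$. For $0<\theta\leq1$ put
$$\mu_\theta:=\theta\mu_u+(1-\theta)\mu_v,\qquad w:=\theta^bu+(1-\theta^b)v,$$
$$\delta(\theta):=T_\theta(u,v)+\theta e+(1-\theta)B(\mu_v)-B(\mu_\theta).$$
Then $\delta$ is continuous and $\delta(1)\geq0$. From $\frac{d}{ds}\frac{J_s(x,y)}{s}=-s^{-2}D\big(y\,\|\,sx+(1-s)y\big)$ we get, for $\theta<1$,
\begin{equation}\label{eq:flow}
\theta^2\frac{d}{d\theta}\frac{\delta(\theta)}{\theta}=B(\mu_\theta)-B(\mu_v)-(\mu_\theta-\mu_v)B'(\mu_\theta)-b\,\theta^{1-b}\,\E D(v\|w).
\end{equation}

Suppose that $\delta(\theta)\leq0$. Let $(u^*,v^*)$ equal $(w,v)$ with probability $\theta^{1-b}$. With the remaining probability, let $u^*=v^*$ be a $\Ber(\mu_v)$ bit. This pair has means $\mu_\theta,\mu_v$, and $\E D(v^*\|u^*)=\theta^{1-b}\E D(v\|w)$. Since $\theta^{1-b}-\theta\leq b(1-\theta)$ and $b\,\E H(v)\leq bH(\mu_v)\leq B(\mu_v)$, we have
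$$\E H(u^*)=T_\theta(u,v)+\theta\,\E H(u)+(\theta^{1-b}-\theta)\,\E H(v)\leq\delta(\theta)+B(\mu_\theta)\leq B(\mu_\theta).$$
Lemma \ref{lem:tangent} shows that \eqref{eq:flow} is at most $0$, and is negative if $\mu_v>0$.

Thus $\delta(\theta)/\theta$ is nonincreasing wherever it is nonpositive. If it were negative at some point, it would stay negative up to $\theta=1$. Hence $\delta\geq0$. If $\mu_v>0$ and $\delta(p)=0$, then $\delta$ would be negative just to the right of $p$, so in this case $\delta(p)>0$.
\end{proof}

For symmetric noise, negative correlations can be removed by sorting $f$ along each coordinate \cite{CK14}. That argument uses the symmetry of the channel. We instead pass to a three point pair, and then exchange or reflect its coordinates. The exchange relies on the following comparison.

\begin{lem}\label{lem:swap}
Let $0<p\leq1/2$ and $q:=1-p$. If $0\leq c<c'$ and $c+c'\leq1$, then
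$$p^{1-b}J_{p^b}(c,c')\geq q^{1-b}J_{q^b}(c',c).$$
\end{lem}

\begin{proof}
Let $h(s):=J_s(c,c')$ and $w_s:=sc+(1-s)c'$. For $s\geq1/2$ the point $w_s$ is at least as far from $1/2$ as $w_{1-s}$, so $h(s)-h(1-s)$ is concave on $[1/2,1]$. It vanishes at both endpoints, and therefore $h(s)\geq h(1-s)$ on this interval.

Put $s_0:=1-q^b$, so that $s_0\leq p^b\leq1-s_0$. Let $\gamma:=h(s_0)/H(s_0)$ and $g:=h-\gamma H$. Then $g(0)=g(s_0)=g(1)=0$ and $g(1-s_0)\geq0$. If $g$ were negative somewhere in $(s_0,1-s_0)$, two applications of the mean value theorem would show that $g''$ takes the signs $-,+,-$ in this order. This is impossible, because
$$s(1-s)g''(s)=\gamma-\frac{s(1-s)(c-c')^2}{w_s(1-w_s)}=\gamma-1+\frac{cc'}{w_s}+\frac{(1-c)(1-c')}{1-w_s}$$
is convex in $s$. Hence $g(p^b)\geq0$. By Lemma \ref{lem:reflect},
$$p^{1-b}h(p^b)\geq\gamma B(p)\geq\gamma B(q)=q^{1-b}h(s_0)=q^{1-b}J_{q^b}(c',c).\qedhere$$
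\end{proof}

\begin{lem}\label{lem:reverse}
Let $0<p\leq1/2$. Let $(u,v)$ be a pair with $\mu_u<\mu_v$ and $\mu:=p\mu_u+(1-p)\mu_v\leq1/2$. If $\E H(u)\leq\Psi(\mu_u)$ and $\E H(v)\leq\Psi(\mu_v)$, then
$$T_p(u,v)\geq J_p^\Psi(\mu_u,\mu_v).$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:three} we may assume that $(u,v)$ is a three point pair. Put
$$q:=1-p,\qquad\Delta:=\mu_v-\mu_u=\pi(c'-c),\qquad e_u:=\Psi(\mu_u)=B(\mu_u),\qquad e_v:=\Psi(\mu_v).$$
Note that $\mu_u+\mu_v\leq2\mu\leq1$.

Suppose first that $c+c'\leq1$. We apply Lemma \ref{lem:swap}, and then Lemma \ref{lem:step} to the pair $(v,u)$ with bias $q$ and $e=e_v$. This gives
$$T_p(u,v)\geq T_q(v,u)\geq B(\mu)-qe_v-pe_u=J_p^\Psi(\mu_u,\mu_v).$$

Now suppose that $c+c'>1$, and put $z:=\pi(1-c)$. Then $\Delta\leq z<\pi c'\leq\mu_v$. We claim that there is a number $M$ with
\begin{equation}\label{eq:M}
z\leq M\leq\mu_v,\qquad\Psi(M)\geq e_u.
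\end{equation}
If $e_v\geq e_u$, take $M=\mu_v$. If $e_v<e_u$, let $M$ be the largest solution of $B(M)=e_u$. By concavity, $B\geq e_u$ on $[\mu_u,M]$. The point $\min\{\mu_v,1-\mu_v\}$ is at least $\mu_u$, and $B$ takes the value $e_v<e_u$ there. Hence $M<\min\{\mu_v,1-\mu_v\}\leq1/2$, and Lemma \ref{lem:peak} gives
$$\Delta<1-M-\mu_u\leq2M-M^{1-b}.$$
If $z>M$, then $\pi c'>M$ and $\pi(1-c')=z-\Delta>M^{1-b}-M$. By \eqref{eq:HB} this would give
$$\E H(v)=\cH\big(\pi c',\pi(1-c')\big)>B(M)=e_u>e_v,$$
contrary to our hypothesis. So $z\leq M$, and \eqref{eq:M} holds.

Let $(U,V)$ equal $(1-c,1-c')$ with probability $\pi$, equal $(1,1)$ with probability $M-z$, and equal $(0,0)$ with the remaining probability $1-\pi c-M\geq1-\mu_u-\mu_v\geq0$. This pair has means $M$ and $M-\Delta$, and
$$T_p(U,V)=T_p(u,v),\qquad\E H(U)=\E H(u)\leq\Psi(M).$$
Both $M-\Delta$ and $M-q\Delta$ are at most $1/2$, so $B$ and $\Psi$ agree at these points. Lemma \ref{lem:step} with $e=\Psi(M)$ gives $T_p(u,v)\geq J_p^\Psi(M,M-\Delta)$, and Lemma \ref{lem:skew} finishes the proof.
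\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use induction on $n$, the case $n=0$ being trivial. Let $X',Y'$ denote the first $n-1$ coordinates, let $p:=p_n$, and define the pair
$$u:=\Pr[f(X',1)=1\mid Y'],\qquad v:=\Pr[f(X',0)=1\mid Y'].$$
Then $\mu=p\mu_u+(1-p)\mu_v$. If $Y_n=0$ then $X_n=0$, while if $Y_n=1$ then $X_n=1$ with probability $p^b$. Therefore
\begin{align}
\Ent(f(X)\mid Y)&=p^{1-b}\,\E H\big(p^bu+(1-p^b)v\big)+(1-p^{1-b})\,\E H(v)\label{eq:split1}\\
&=T_p(u,v)+p\,\E H(u)+(1-p)\,\E H(v).\label{eq:split2}
\end{align}

(i) Both restrictions of $f$ are increasing, so $\E H(u)\geq B(\mu_u)$ and $\E H(v)\geq B(\mu_v)$ by induction. Also $\mu_v\leq\mu_u$. Lemma \ref{lem:step} with $e=\E H(u)$ proves \eqref{eq:main}. If equality holds, then $\mu_v=0$ or $\mu_v=\mu_u$. In the first case $f(x)\leq x_n$ for all $x$, and in the second the increasing function $f$ does not depend on $x_n$. The same applies to every coordinate, so $f$ is constant or a conjunction. The converse was noted in the introduction.

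(ii) We prove the stronger bound $\Ent(f(X)\mid Y)\geq\Psi(\mu)$. It is unchanged when $f$ is replaced by $1-f$, so assume $\mu\leq1/2$. By induction, $\E H(u)\geq\Psi(\mu_u)$ and $\E H(v)\geq\Psi(\mu_v)$. If $\mu_v\leq\mu_u$, then Lemma \ref{lem:step} gives the lower bound $B(\mu)=\Psi(\mu)$ as before.

Let $\mu_u<\mu_v$. With some fixed probability, and using independent randomness, replace $u$ by a $\Ber(u)$ bit. This preserves $\mu_u$, and by Jensen's inequality it does not increase the right side of \eqref{eq:split1}. We can choose the probability so that $\E H(u)$ drops to exactly $\Psi(\mu_u)$. Do the same for $v$. Lemma \ref{lem:reverse} applies to the new pair, and shows that \eqref{eq:split2} is at least $\Psi(\mu)$.
\end{proof}

\section{Special cases}\label{sec:special}

\begin{proof}[Proof of Corollary \ref{cor:z}]
The channel is \eqref{eq:model} with $p_i=1/2$ and $2^b=1+\eps$, so the first two statements are Theorem \ref{thm:main}(ii). For the last we may assume $\mu\leq1/2$, and then $\MI(f(X);Y)\leq H(\mu)-B(\mu)$. Lemma \ref{lem:curv} and Bernoulli's inequality give
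$$-B''(x)\leq\frac{b}{(1-x)\big(1-(1-x)^b\big)}\leq\frac1{x(1-x)}=-H''(x).$$
So $H-B$ is concave. Its derivative at $1/2$ is $-B'(1/2)\geq0$, by Lemma \ref{lem:reflect}. Hence $H-B$ is nondecreasing on $[0,1/2]$, and its value at $1/2$ is $\MI(X_1;Y_1)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gate}]
By concavity and Lemma \ref{lem:reflect}, $B(\mu)\geq\min\{B(1-p),B(p)\}=B(p)=\Ent(X_1\mid Y_1)$. Now apply Theorem \ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poisson}]
Partition $[-j,j)^d$ into dyadic cubes of side $2^{-j}$, and discard those of intensity zero. For each remaining cube $Q$, let $X_Q,Y_Q,Z_Q$ indicate that $Q$ contains no point of $\omega$, $\omega'$, $\omega\setminus\omega'$ respectively. These bits have the form \eqref{eq:model}. Since $A$ is preserved by deleting points, $\Pr[A\mid X]$ is an increasing function of $X$. Let $f_j$ be the indicator that it is at least $1/2$.

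The process is simple, so as $j\to\infty$ the $\sigma$-fields generated by $X$ increase to that of $\omega$, up to null sets. By martingale convergence, $\eps_j:=\Pr[f_j\neq\mathbf 1_A]\to0$. The conditional law of $X$ given $\omega'$ depends only on $Y$, so Theorem \ref{thm:main}(i) gives
$$\Ent(\mathbf 1_A\mid\omega')\geq\Ent(f_j\mid\omega')-H(\eps_j)\geq B(\E f_j)-H(\eps_j)\longrightarrow B(\mu).$$
The equality case is the same calculation as for a conjunction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:limits}]
The $Y_i$ are independent, so
$$\sum_i(1-p_i^{1-b})D(\mu_i\|\mu)\leq\sum_i\MI(f(X);Y_i)\leq\MI(f(X);Y)\leq B_1(\mu)-B_b(\mu).$$
Divide by $1-b$ and let $b\to1$. By \eqref{eq:G} and \eqref{eq:BG}, the right side tends to $\log\mu\cdot\log(1-\mu)$, which proves \eqref{eq:level1}.

As $b\to0$, the probability that $f(X)\neq f(y)$ given $Y=y$ is $b\sum\log(1/p_i)+O(b^2)$. The sum runs over those $i$ with $y_i=1$ for which flipping $y_i$ changes $f(y)$. Hence $\Ent(f(X)\mid Y)/(b\log(1/b))$ tends to the left side of \eqref{eq:iso}, while $B_b(\mu)/(b\log(1/b))$ tends to the right side. For a conjunction over $S$, we have $\mu_i=0$ and $p_i\mathrm{Inf}_i(f)=\mu$ when $i\in S$, and the other terms vanish. This gives equality in both.
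\end{proof}

\section{Profile estimates}\label{sec:profile}

We finish with the five facts about $B_b$ used above. Each holds for all $0<b<1$. The first is the only place where we use \eqref{eq:ho}.

\begin{lem}\label{lem:reflect}
For $1/2<x<1$ we have $B(x)<B(1-x)$. In particular $B'(1/2)\leq0$.
\end{lem}

\begin{proof}
Let $k>1$ be the real number with $x^k=1-x$. Then $\alpha_k=x^{k-1}$ and $\frac1{1+\alpha_k}=x$. Ho's theorem \eqref{eq:ho} at the point $x^b\notin\{0,x,1\}$ reads $x^{k-1}H(x^{bk})>x^{b(k-1)}H(x^b)$. Multiplying by $x^{1-bk}$ gives $B(x^k)>B(x)$.
\end{proof}

\begin{lem}\label{lem:curv}
For $0<z<1$ we have $K_b(1-z)<\dfrac1{z(1-z^b)}$.
\end{lem}

\begin{proof}
Put $\eta:=1-b$, $L:=\log(1/z)$ and $j(s):=s/(1-e^{-s})$. The function $j$ is increasing, with $j'\leq1$. After multiplying by $1-z$ and using \eqref{eq:K}, the claim becomes
$$\frac{b}{1-(1-z)^b}+\eta\,j\left(\log\frac1{1-(1-z)^b}\right)<\frac1z+\frac{e^{\eta L}-1}{1-e^{-bL}}.$$
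Bernoulli's inequality gives $1-(1-z)^b>bz$. So the first term on the left is less than $1/z$, and the second is at most $\eta\,j(L+\log(1/b))\leq\eta\big(j(L)+\eta/b\big)$. On the other side, we use $1-e^{-bL}\leq bL$ and $e^{bL}-1\leq b(e^L-1)$ to get
\begin{align*}
\frac{e^{\eta L}-1}{\eta(1-e^{-bL})}&\geq\frac{L+\eta L^2/2}{1-e^{-bL}}\geq L+\frac{L}{b(e^L-1)}+\frac{\eta L}{2b}\\
&=j(L)+\frac\eta b\cdot\frac L2\coth\frac L2\geq j(L)+\frac\eta b.\qedhere
\end{align*}
\end{proof}

\begin{lem}\label{lem:mono}
The function $K_b$ is nonincreasing on $(0,1/2]$.
\end{lem}

\begin{proof}
The series in \eqref{eq:K} is convex in $\log x$, so it is enough to show that $K_b'(1/2)\leq0$. With $a=x^b$,
$$x^2K_b'(x)=\sum_{\ell=0}^\infty\frac{b^2\ell^2-1}{1+\ell}a^\ell=b^2\frac{2a-1}{(1-a)^2}+(1-b^2)\frac{\log(1-a)}{a}.$$
At $x=1/2$ we have $1/2<a<1$ and $b=\log(1/a)/\log2$. The claim becomes
\begin{equation}\label{eq:onevar}
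\frac{a\log^2a}{(1-a)^2}\cdot\frac{2a-1}{\log(2a)}\leq\log\frac2a\cdot\log\frac1{1-a}.
\end{equation}
Both sides tend to $2\log^22$ as $a\to1/2$, so we compare logarithmic derivatives in $a$.

With $t=\log(1/a)$, the first factor on the left is $\big(\frac{t/2}{\sinh(t/2)}\big)^2$. Its logarithmic derivative is $\frac1a\big(\coth\frac t2-\frac2t\big)\leq\frac{t}{6a}\leq\frac{\log2}{3}$. The second factor is $\int_0^1(2a)^s\,ds$. It is increasing and concave, with value and derivative $1$ at $a=1/2$, so its logarithmic derivative is at most $1$. The logarithmic derivative of the right side is
$$\frac{1}{(1-a)\log\frac1{1-a}}-\frac{1}{a\log\frac2a}\geq\exp(1)-\frac1{\log2},$$
because $a\log(2/a)$ is concave and equals $\log2$ at $a=1/2$ and $a=1$. Since $1+\frac{\log2}3<1.24<1.27<\exp(1)-\frac1{\log2}$, inequality \eqref{eq:onevar} follows.
\end{proof}

\begin{lem}\label{lem:skew}
Let $0<p\leq1/2$ and $0\leq x<y\leq1$, with $px+(1-p)y\leq1/2$. Put $\Delta:=y-x$. For $\Delta\leq M\leq y$ we have $J_p^\Psi(M,M-\Delta)\geq J_p^\Psi(x,y)$.
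\end{lem}

\begin{proof}
On $(0,1)$, the signed measure $-\Psi''$ has density $bK_b(\min\{s,1-s\})$, together with an atom of mass $2B'(1/2)\leq0$ at $1/2$. By Lemma \ref{lem:mono}, the mass of an interval whose center is at most $1/2$ does not decrease when the interval is moved to the left.

Each Jensen gap is the integral against $-\Psi''$ of a tent function of height $p(1-p)\Delta$. At a fraction $\lambda\in(0,1)$ of this height, the superlevel sets of the tents for $J_p^\Psi(x,y)$ and $J_p^\Psi(M,M-\Delta)$ are respectively
$$\big[x+\lambda(1-p)\Delta,\;y-\lambda p\Delta\big]\qquad\text{and}\qquad\big[M-\Delta+\lambda p\Delta,\;M-\lambda(1-p)\Delta\big].$$
These intervals have the same length. The first has center at most $px+(1-p)y\leq1/2$, and the second is obtained by moving it to the left. Integrating over $\lambda$ proves the lemma.
\end{proof}

\begin{lem}\label{lem:peak}
Let $0<x<1$, and let $M$ be the largest solution of $B(M)=B(x)$. If $M\leq1/2$, then $3M+x\geq1+M^{1-b}$.
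\end{lem}

\begin{proof}
Let $m\leq M$ be the maximizer of $B$. Put $a:=m^b$ and $t:=\log(1/a)$. By \eqref{eq:BG} we have $G(t)/G'(t)=b<1$. The ratio $G/G'$ is increasing and equals $1$ at $\log2$, so $a>1/2$. Moreover,
$$\log\frac1m=\frac tb=\frac{tG'(t)}{G(t)}=U(a),\qquad U(a):=\frac{\log a\cdot\log(1-a)}{H(a)}.$$
As in \cite{Ho26}, the function $1/U(a)=\int_0^1\big(a^s+(1-a)^s\big)\,ds$ is concave, so $U$ is convex. It equals $\log2$ at $a=1/2$, and tends to $1$ as $a\to1$. The concave function $\log(4-1/a)$ takes the values $\log2$ and $\log3>1$ at these points. Hence $U(a)\leq1$ and $U(a)\leq\log(4-1/a)$, which say that
$$m\geq\exp(-1),\qquad4m-m^{1-b}\geq1.$$

By Lemma \ref{lem:mono}, $B$ falls at least as quickly to the left of $m$ as it does to the right, up to the point $1/2$. Thus $B(2m-M)\leq B(M)=B(x)$, and so $x\geq2m-M$. Finally, $2s-s^{1-b}$ is increasing for $s\geq\exp(-1)$, where $(1-b)s^{-b}\leq(1-b)\exp(b)\leq1$. Therefore
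$$3M+x-M^{1-b}\geq2m+2M-M^{1-b}\geq4m-m^{1-b}\geq1.\qedhere$$
\end{proof}

\begin{thebibliography}{CGJ+26}

\bibitem[AHS22]{AHS22} R.~Alweiss, B.~Huang, and M.~Sellke, \emph{Improved lower bound for Frankl's union-closed sets conjecture}, arXiv:2211.11731 (2022).

\bibitem[Bop23]{Bop23} R.~B. Boppana, \emph{A useful inequality for the binary entropy function}, arXiv:2301.09664 (2023).

\bibitem[CGJ+26]{CGJ26} Z.~Chen, A.~Gohari, A.~Javanmard, H.~Lin, V.~Mirrokni, C.~Nair, and D.~P. Woodruff, \emph{A proof of the most informative Boolean function conjecture}, arXiv:2609.24931 (2026).

\bibitem[CGN25]{CGN25} Z.~Chen, A.~Gohari, and C.~Nair, \emph{A differential equation approach to the most-informative Boolean function conjecture}, preprint (2025).

\bibitem[CK14]{CK14} T.~A. Courtade and G.~R. Kumar, \emph{Which Boolean functions maximize mutual information on noisy inputs?}, IEEE Trans. Inform. Theory \textbf{60} (2014), 4515--4525.

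\bibitem[CL22]{CL22} Z.~Chase and S.~Lovett, \emph{Approximate union closed conjecture}, arXiv:2211.11689 (2022).

\bibitem[CT14]{CT14} V.~Chandar and A.~Tchamkerten, \emph{Most informative quantization functions}, Information Theory and Applications Workshop, 2014.

\bibitem[EKL19]{EKL19} D.~Ellis, N.~Keller, and N.~Lifshitz, \emph{On a biased edge isoperimetric inequality for the discrete cube}, J. Combin. Theory Ser. A \textbf{163} (2019), 118--162.

\bibitem[Gil22]{Gil22} J.~Gilmer, \emph{A constant lower bound for the union-closed sets conjecture}, arXiv:2211.09055 (2022).

\bibitem[Har64]{Har64} L.~H. Harper, \emph{Optimal assignments of numbers to vertices}, J. Soc. Indust. Appl. Math. \textbf{12} (1964), 131--135.

\bibitem[Ho26]{Ho26} B.~S. Ho, \emph{A generalization of Boppana's entropy inequality}, arXiv:2601.19327 (2026).

\bibitem[KK07]{KK07} J.~Kahn and G.~Kalai, \emph{Thresholds and expectation thresholds}, Combin. Probab. Comput. \textbf{16} (2007), 495--502.

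\bibitem[KOW15]{KOW15} G.~Kindler, R.~O'Donnell, and D.~Witmer, \emph{Remarks on the most informative function conjecture at fixed mean}, arXiv:1506.03167 (2015).

\bibitem[KT26]{KT26} V.~K. Ky and T.~Tran, \emph{Dictators are most informative}, arXiv:2609.24184 (2026).

\bibitem[MB26]{MB26} H.~Mahdavifar and A.~Beirami, \emph{The most informative bit and beyond: a proof of the Courtade--Kumar conjecture and multibit extensions}, arXiv:2609.26444 (2026).

\bibitem[Ope26]{Ope26} OpenAI, \emph{Sharp binary-information contraction on the discrete cube}, preprint, \url{github.com/openai/math} (2026).

\bibitem[Saw22]{Saw22} W.~Sawin, \emph{An improved lower bound for the union-closed set conjecture}, arXiv:2211.11504 (2022).

\bibitem[Wak25]{Wak25} T.~Wakhare, \emph{Iterated entropy derivatives and binary entropy inequalities}, J. Approx. Theory \textbf{307} (2025), 106143.

\bibitem[Wu00]{Wu00} L.~Wu, \emph{A new modified logarithmic Sobolev inequality for Poisson point processes and several applications}, Probab. Theory Related Fields \textbf{118} (2000), 427--438.

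\bibitem[Yus23]{Yus23} R.~Yuster, \emph{Almost $k$-union closed set systems}, arXiv:2302.12276 (2023).

\end{thebibliography}

\end{document}
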